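# The Complexity of the Existence Problem for Nondecreasing Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor has a nondecreasing (ND) factorization if it is a sum of outer products of nonnegative vectors that are monotone on given posets. This article asks how many linear inequalities are needed to recognize these tensors when auxiliary variables are allowed. We construct a linear program whose size is governed by an explicit count $\Lambda$ of connected upsets. For every fixed tensor order and all posets of bounded width, the optimal size is shown to be $\Lambda^{1+o(1)}$. For posets with greatest elements, with no restriction on the width or the order, it lies between $\Lambda^c$ and $\Lambda^3$ for an absolute constant $c>0$. This determines exactly when such posets admit a description of polynomial size. Finally, for every finite poset with $q$ connected upsets, the optimal size for tensors of order $k$ is $q^{k-o(k)}$. All of these bounds are unconditional.

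## 1 Introduction

Nondecreasing factorizations were introduced by McCormack [13] as a version of nonnegative factorization that respects a partial order on each mode of a tensor. They raise a question with no counterpart in the nonnegative theory. Every nonnegative tensor has a nonnegative factorization, but a monotone tensor may have no ND factorization of any rank. The tensors that do have one form a polyhedral cone $\mathcal N_{<\infty}$, and the existence problem is to describe this cone.

Two cases are settled in [13]. If all but one of the posets are free of colliders, then $\mathcal N_{<\infty}$ is cut out by mixed differences [13, Thm 5]. For two colliders with three elements each, a computation gives 24 inequalities, some of which are not mixed differences [13, Sec 5]. Such additional inequalities appear whenever two non-simplicial cones are tensored [2]. For two large colliders, $\mathcal N_{<\infty}$ is the cone over a Bell polytope, which is known to need an exponentially large linear description [3, 7, 11]. Related bounds for correlation polytopes of graphs are given in [1]. These results do not say which other posets lead to a tractable problem. They also do not identify the cost for standard orders such as umbrellas and grids.

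We measure this cost by the extension complexity $\operatorname{xc}(\mathcal N_{<\infty})$, the least number of inequalities in a linear system that projects onto $\mathcal N_{<\infty}$. Let $\lambda(x)$ be the number of connected upsets in which $x$ is minimal, and put

$$
\Lambda=\sum_{(x_1,\ldots,x_k)\in\mathcal P_1\times\cdots\times\mathcal P_k}\frac{\lambda(x_1)\cdots\lambda(x_k)}{\max_j\lambda(x_j)}. \tag{1}
$$

There are three main results.

1. For fixed $k$ and arbitrary posets of bounded width, $\operatorname{xc}(\mathcal N_{<\infty})=\Lambda^{1+o(1)}$.
2. If each connected component of each poset has a greatest element or is a tree, then $\Lambda^c\le \operatorname{xc}(\mathcal N_{<\infty})\le\Lambda^3$. For matrices over such posets, a polynomial description exists if and only if one of the two posets has polynomially many connected upsets.
3. For every finite poset $\mathcal P$, the quantity $\operatorname{xc}(\mathcal C(\mathcal P)^{\otimes k})^{1/k}$ converges to the number of connected upsets of $\mathcal P$. At high order, listing the extremal rays is therefore optimal up to a subexponential factor.

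The paper is arranged as follows. Sections 2 and 3 fix notation and recall the known results that we use. Section 4 constructs the linear program. Section 5 develops three tools for lower bounds. Sections 6, 7 and 8 prove the three results above, in that order. Section 7 also gives a coarser dichotomy that holds for all posets.

## 2 Notation

Throughout, $k\ge2$ and $\mathcal P_1,\ldots,\mathcal P_k$ are finite, non-empty posets. The order cone $\mathcal C(\mathcal P)$ consists of the nonnegative, nondecreasing functions $\mathbf f$ on $\mathcal P$. The cone $\mathcal N_{<\infty}=\otimes_j\mathcal C(\mathcal P_j)$ is generated by outer products of such functions. Connected upsets are non-empty and are identified with their indicator vectors.

The poset $\mathcal P_j$ has $p_j$ elements and $q_j$ connected upsets. We write

$$
D=\prod_j p_j,\qquad Q=\frac{\prod_j q_j}{\max_j q_j},
$$

so that $D$ is the number of entries of the tensor. The width of a poset is the size of its largest antichain. A tensor in the dual cone $\mathcal N_{<\infty}^*$ is regarded as a multilinear form. Logarithms are to base two.

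## 3 Preliminaries on Linear Descriptions of Cones

The extremal rays of $\mathcal C(\mathcal P)$ are its connected upsets [8], [13, Lemma 2]. Hence $\mathcal N_{<\infty}$ is generated by the tensors $U_1\otimes\cdots\otimes U_k$, where each $U_j$ is a connected upset.

**Definition 1** (Extension complexity). For a polyhedral cone $\mathcal K$, the number $\operatorname{xc}(\mathcal K)$ is the least $r$ such that $\mathcal K$ is a linear image of a cone $\{\mathbf y:\mathbf E\mathbf y=\mathbf 0,\ \mathbf A\mathbf y\ge\mathbf 0\}$ in which $\mathbf A$ has $r$ rows.

Passing to a face or to a linear image cannot increase the extension complexity. It is subadditive under sums of cones, and for a pointed cone it is at least the dimension. We will also use that a tensor product of faces is a face of the tensor product.

A rectangle in a matrix is the product of a set of rows and a set of columns. The covering number of a nonnegative matrix is the least number of rectangles, each containing only positive entries, that together contain all positive entries.

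**Lemma 1** (Yannakakis [16]). *If $\mathbf H_\alpha\in\mathcal K^*$ and $\mathbf v_\beta\in\mathcal K$, then the matrix $(\langle\mathbf H_\alpha,\mathbf v_\beta\rangle)$ has covering number at most $\operatorname{xc}(\mathcal K)$.*

*Proof.* Lift $\mathbf v_\beta$ to $\mathbf y_\beta$. By Farkas' lemma, $\langle\mathbf H_\alpha,\mathbf v_\beta\rangle=\boldsymbol\mu_\alpha^\intercal\mathbf A\mathbf y_\beta$ with $\boldsymbol\mu_\alpha\ge\mathbf 0$. Each of the $r$ nonnegative summands is supported on a rectangle. $\square$

For $Z\subseteq\{0,1\}^N$ define

$$
\mathcal S(Z)=\operatorname{cone}\{(1,\mathbf z)\otimes(1,\mathbf z):\mathbf z\in Z\}.
$$

Linear functionals on this cone are polynomials of degree at most two on $Z$. Kaibel and Weltge [11] showed that the matrix $((\mathbf a^\intercal\mathbf z-1)^2)$, indexed by $\mathbf a,\mathbf z\in\{0,1\}^n$, has covering number at least $(3/2)^n$. Thus

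$$
\operatorname{xc}\big(\mathcal S(\{0,1\}^n)\big)\ge(3/2)^n. \tag{2}
$$

Two combinatorial facts are needed. By Dilworth's theorem [4], a poset of width $w$ can be partitioned into $w$ chains. Next, a set $X\subseteq\{0,1\}^N$ shatters $I\subseteq[N]$ if its projection onto the coordinates in $I$ is all of $\{0,1\}^I$. Pajor's form of the Sauer–Shelah lemma [14] states that $X$ shatters at least $|X|$ sets. In particular, if the largest shattered set has size $d\ge1$, then $|X|\le(eN/d)^d$.

## 4 A Linear Program for the Existence of ND Factorizations

A first program is obtained by listing the connected upsets in every mode except the one with the most of them. For each resulting tuple, the remaining factor ranges over its order cone, which is defined by at most $D^2$ inequalities. This gives

$$
D\le\operatorname{xc}(\mathcal N_{<\infty})\le D^2Q. \tag{3}
$$

The program can be improved by letting the unlisted mode depend on the tuple.

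**Definition 2** (Multiplicity). The multiplicity $\lambda(x)$ of $x\in\mathcal P$ is the number of connected upsets that have $x$ as a minimal element. The number $\Lambda$ is defined by (1).

We have $1\le\lambda(x)\le q_j$ for $x\in\mathcal P_j$, and $\sum_{x\in\mathcal P_j}\lambda(x)\ge q_j$. Consequently

$$
\max(D,Q)\le\Lambda\le DQ. \tag{4}
$$

For matrices, $\Lambda=\sum_{x,y}\min(\lambda(x),\lambda(y))$. If there are no colliders, then every multiplicity is one and $\Lambda=D$, the number of mixed differences in [13, Thm 5].

**Theorem 1.** *If every $\mathcal P_j$ has width at most $w$, then $\operatorname{xc}(\mathcal N_{<\infty})\le kw^2\Lambda$.*

*Proof.* First fix one poset $\mathcal P$ and a subset $R\subseteq\mathcal P$. Put $\tau(x)=\{y\in R:y\preceq x\}$, and let $\mathcal T$ be the family of non-empty sets $\tau(x)$, ordered by inclusion. Each chain of $\mathcal P$ contributes a chain of at most $|R|$ members of $\mathcal T$. So $\mathcal T$ has width at most $w$ and at most $w|R|$ elements. Each element covers at most $w$ others, and hence $\mathcal C(\mathcal T)$ is defined by at most $w^2|R|$ inequalities.

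Let $\mathcal K_R$ consist of the functions $F\circ\tau$ with $F\in\mathcal C(\mathcal T)$, where $F(\emptyset)=0$. Then $\mathcal K_R\subseteq\mathcal C(\mathcal P)$ and $\operatorname{xc}(\mathcal K_R)\le w^2|R|$. An upset whose set $A$ of minimal elements lies in $R$ belongs to $\mathcal K_R$, as is seen by taking $F(S)=1$ exactly when $S$ meets $A$.

Call the smallest multiplicity of a minimal element of $U$ the level of $U$. Put $R_j(t)=\{x\in\mathcal P_j:\lambda(x)\ge t\}$. For each $j$ and each tuple $(U_i)_{i\ne j}$, with largest level $t$, form the cone

$$
U_1\otimes\cdots\otimes U_{j-1}\otimes\mathcal K_{R_j(t)}\otimes U_{j+1}\otimes\cdots\otimes U_k .
$$

These cones lie in $\mathcal N_{<\infty}$. Every generator of $\mathcal N_{<\infty}$ lies in one of them, obtained by choosing $j$ so that $U_j$ has the largest level. Their sum is therefore $\mathcal N_{<\infty}$.

Assign each connected upset to a minimal element that attains its level. An element $x$ receives at most $\lambda(x)$ upsets. The total number of inequalities is thus at most

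$$
w^2\sum_{j}\ \sum_{(x_i)_{i\ne j}}\Big(\prod_{i\ne j}\lambda(x_i)\Big)\,\Big|R_j\big(\max_{i\ne j}\lambda(x_i)\big)\Big|\le kw^2\Lambda. \qquad\square
$$

To illustrate, take an umbrella with two arms of length about $p^{2/3}$ and place a chain of length $p$ above its mode. For matrices with this order on both rows and columns, listing the upsets of one side uses on the order of $p^{7/3}$ inequalities. Theorem 1 uses $O(p^2)$.

## 5 Tools for Lower Bounds

Our lower bounds all come from squares of affine functions. Their use goes back to [7], where the coefficients are zeros and ones. The bound (2) falls short of the number of points by an exponential factor, which is too much for a sharp exponent. We avoid this loss with larger coefficients.

**Lemma 2.** *For every $\eta>0$ there is a $c_\eta>0$ with the following property. For any $Z\subseteq\{0,1\}^N$, the matrix $((\mathbf a^\intercal\mathbf z-t)^2)$, with rows indexed by nonnegative integer pairs $(\mathbf a,t)$ and columns by $\mathbf z\in Z$, has covering number at least $c_\eta2^{-\eta N}|Z|$. In particular,*

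$$
\operatorname{xc}(\mathcal S(Z))\ge c_\eta2^{-\eta N}|Z|.
$$

*Proof.* Choose an integer $L\ge2$ with $1+1/L\le2^{\eta/2}$, and put $s=L!$. Draw $\mathbf a$ uniformly from $[L]^N$. For each $\mathbf z\in Z$, the entry in row $(\mathbf a,\mathbf a^\intercal\mathbf z+s)$ and column $\mathbf z$ is positive. We bound the expected number of these $|Z|$ entries that lie in one positive rectangle.

Let $X$ be the set of columns of the rectangle, and put $X_t(\mathbf a)=\{\mathbf z\in X:\mathbf a^\intercal\mathbf z=t\}$. If the entry belonging to $\mathbf z\in X_t(\mathbf a)$ is in the rectangle, then $X_{t+s}(\mathbf a)=\emptyset$. By Pajor's lemma, the expected number of entries in the rectangle is at most

$$
\sum_{t=0}^{NL}\ \sum_{I\subseteq[N]}\Pr\big(X_t(\mathbf a)\text{ shatters }I\text{ and }X_{t+s}(\mathbf a)=\emptyset\big). \tag{5}
$$

Fix $t$, $I$ and the coordinates of $\mathbf a$ outside $I$. Suppose that two completions $\mathbf a,\mathbf a'$ both satisfy the event in (5). Then no $J\subseteq I$ has $\sum_{i\in J}(a_i'-a_i)=s$. Otherwise, choose $\mathbf z\in X_t(\mathbf a)$ whose restriction to $I$ is the indicator of $J$. It would belong to $X_{t+s}(\mathbf a')$, which is empty.

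If $\mathbf a$ and $\mathbf a'$ differed in at least $2Ls$ places, some non-zero difference $a_i'-a_i=d$ would occur at least $s$ times. After exchanging the two vectors if necessary, $1\le d<L$. Since $d$ divides $s$, any $s/d$ of these places would form a forbidden set $J$.

All completions that satisfy the event therefore lie in a Hamming ball of radius $2Ls$. So each probability in (5) is at most $(NL+1)^{2Ls}L^{-|I|}$, and the sum is at most

$$
(NL+1)^{2Ls+1}(1+1/L)^N\le c_\eta^{-1}2^{\eta N}.
$$

A cover must contain all $|Z|$ entries, which proves the first claim. The second follows from Lemma 1. $\square$

A square is not a multilinear form, because it contains products of two coordinates from the same mode. The next lemma removes these products by means of parity constraints. A function on a generating set of a cone is called **linear** if it is the restriction of a linear functional.

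**Lemma 3.** *For $j\in[k]$, let the cone $\mathcal K_j$ be generated by a finite set $V_j$. Let $\mathbf y_j:V_j\to\{0,1\}^{N_j}$ and $\mathbf g_j:V_j\to\{0,1\}^B$. Assume that every coordinate of $\mathbf g_j$ is linear, and that every function of $\mathbf y_j$, including the constants, is linear. For $\mathbf o\in\{0,1\}^B$ put*

$$
Z=\Big\{\big(\mathbf y_j(\mathbf v_j),\mathbf g_j(\mathbf v_j)\big)_{j\in[k]}:\ \mathbf v_j\in V_j,\ \sum_j\mathbf g_j(\mathbf v_j)\equiv\mathbf o \pmod 2\Big\}.
$$

*Then $\mathcal S(Z)$ is a linear image of a face of $\otimes_j\mathcal K_j$.*

*Proof.* The signs $s_{jb}=(-1)^{g_{jb}}=1-2g_{jb}$ are linear. Hence

$$
\sum_{b=1}^B\Big(1-(-1)^{o_b}\prod_js_{jb}\Big)
$$

is the restriction of a multilinear form. It is nonnegative on $\times_jV_j$ and vanishes exactly when the congruence holds. The tuples that satisfy the congruence thus generate a face.

It remains to show that, on these tuples, every product of at most two coordinates of $\mathbf z\in Z$ agrees with a multilinear form. We may replace the coordinates by their signs. The assertion is clear for a single coordinate, for coordinates from different modes, and for two coordinates of one $\mathbf y_j$. In the remaining case both factors come from mode $j$ and one of them is some $s_{jb}$. Replace that factor by $(-1)^{o_b}\prod_{i\ne j}s_{ib}$. $\square$

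Each parity constraint can halve the number of tuples, so upsets must be encoded in few bits. The following is a one-shot form of the random binning of Slepian and Wolf [15].

**Lemma 4.** *For every $\epsilon>0$ there is an integer $K$ with the following property. Let $V\subseteq S_0\times\cdots\times S_w$ be finite, with at most $\lambda$ points sharing any value of the coordinate $z_0$. Then there are a subset $V'\subseteq V$ and maps $g_c:S_c\to\{0,1\}^{b_c}$, $c\in[w]$, such that*

$$
|V'|\ge(\lambda2^w)^{-\epsilon}|V|,\qquad\sum_cb_c\le\log\lambda+2Kw,
$$

*and $\mathbf z\mapsto(z_0,g_1(z_1),\ldots,g_w(z_w))$ is injective on $V'$.*

*Proof.* Let $\nu_c(\mathbf z)$ count the points of $V$ that agree with $\mathbf z$ in coordinates $0,\ldots,c$. Put

$$
r_c(\mathbf z)=\big\lfloor K^{-1}\log\big(\nu_{c-1}(\mathbf z)/\nu_c(\mathbf z)\big)\big\rfloor .
$$

These nonnegative integers have sum at most $a=\lfloor K^{-1}\log\lambda\rfloor$. The number of possible vectors $\mathbf r$ is therefore at most $\binom{a+w}{a}\le(K+1)^a(1+1/K)^w$. Let $V''$ consist of the points with the most frequent vector $\mathbf r$.

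After a fixed prefix $(z_0,\ldots,z_{c-1})$, fewer than $2^{K(r_c+1)}$ values of $z_c$ occur in $V''$. Indeed, each such value accounts for more than a fraction $2^{-K(r_c+1)}$ of the points of $V$ with that prefix.

Set $b_c=K(r_c+2)$ and choose the maps $g_c$ independently and uniformly. Keep $\mathbf z\in V''$ if, for every $c$, no other value that occurs in $V''$ after its prefix has the same image as $z_c$. The encoding is injective on the points kept, as one sees at the first coordinate where two of them differ. Each point is kept with probability at least $(1-2^{-K})^w$. So for some choice of the maps, the set $V'$ of points kept satisfies

$$
\frac{|V'|}{|V|}\ge\lambda^{-\log(K+1)/K}\Big(\frac{1-2^{-K}}{1+1/K}\Big)^w .
$$

Now take $K$ large. $\square$

## 6 The Optimal Size for Tensors of a Fixed Order

Call a face of $\mathcal C(\mathcal P)$ **anchored** if all of its connected upsets contain a common element $m$. If $x_1\succ\cdots\succ x_l$ is a chain $C$, then on such a face

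$$
\varphi(|U\cap C|)=\varphi(0)f_m+\sum_{i=1}^l\big(\varphi(i)-\varphi(i-1)\big)f_{x_i},\qquad\mathbf f=U. \tag{6}
$$

Thus every function $\varphi$ of $|U\cap C|$ is linear. Given a partition of $\mathcal P$ into chains, the numbers $|U\cap C|$ determine $U$. We call them its chain coordinates.

When $\mathcal P$ has a greatest element, the whole order cone is anchored. In general a few anchored faces suffice.

**Lemma 5.** *If $\mathcal P$ has width at most $w$, then its connected upsets are covered by at most $w^{3w}$ anchored faces.*

*Proof.* Let $J$ be the set of maximal common lower bounds of pairs of maximal elements, where the two elements may coincide. There are at most $w$ maximal elements, and each pair contributes an antichain, so $|J|\le w^3$.

Let $U$ be a connected upset and $M$ its set of maximal elements. Join two members of $M$ if they have a common lower bound in $U$. This graph is connected because $U$ is. Since $U$ is an upset, the lower bounds can be chosen in $J$. Choose one for each edge of a spanning tree, and let $W$ be the upset that they generate. If $|M|=1$, take $W=M$. Then $W$ is connected and $M\subseteq W\subseteq U$. As $W$ is generated by at most $w$ elements of $J$, there are at most $w^{3w}$ possibilities for it.

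The functions in $\mathcal C(\mathcal P)$ that are constant on $W$ and vanish at the maximal elements outside $W$ form a face containing $U$. Each connected upset in this face contains a maximal element of $\mathcal P$. That element lies in $W$, so the upset contains all of $W$. $\square$

**Theorem 2.** *For every $k\ge2$ and $\epsilon>0$ there is a constant $C$ such that, whenever every $\mathcal P_j$ has width at most $w$,*

$$
\operatorname{xc}(\mathcal N_{<\infty})\ge C^{-w}\,w^{-6kw}\,\Lambda^{1-\epsilon}.
$$

*If every $\mathcal P_j$ has a greatest element, the factor $w^{-6kw}$ can be omitted.*

*Proof.* Cover the connected upsets of each poset by at most $\theta$ anchored faces. Here $\theta=w^{3w}$ in general, and $\theta=1$ when there are greatest elements. Partition each poset into $w$ chains, some possibly empty.

Label each $x\in\mathcal P_j$ with its chain, with the integer $\lfloor\log\lambda(x)\rfloor$, and with one of the faces that contains at least $\lambda(x)/\theta$ connected upsets in which $x$ is minimal. Since $q_j\le(p_j+1)^w\le(2\Lambda)^w$, each mode has at most $2\theta w^2\log(2\Lambda)$ labels. Select one label in each mode so that the corresponding part of the sum (1) is as large as possible.

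Suppose that the selected label in mode $j$ has face $\mathcal F_j$ and integer $e_j$, and is carried by $n_j$ elements. Put $\lambda_j=\lceil2^{e_j}/\theta\rceil$. Each of these elements has multiplicity at most $2\theta\lambda_j$, so

$$
\Gamma:=\frac{\prod_jn_j\lambda_j}{\max_j\lambda_j}\ge\frac{\Lambda}{\big(4\theta^2w^2\log(2\Lambda)\big)^k}. \tag{7}
$$

Lower the largest $\lambda_j$ to the second largest, and call their common value $\lambda_*$. This leaves $\Gamma$ unchanged and ensures that $\lambda_*\le\Gamma$.

For each of the $n_j$ selected elements, take $\lambda_j$ connected upsets of $\mathcal F_j$ in which it is minimal. Upsets taken for different elements have different coordinates on the selected chain. Apply Lemma 4 to these $n_j\lambda_j$ upsets, with $z_0$ the coordinate on the selected chain and $z_1,\ldots,z_w$ all of the chain coordinates. This gives a set $V_j'$ of at least $n_j\lambda_j(\Gamma2^w)^{-\epsilon}$ upsets.

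Concatenate the maps from Lemma 4 and pad them with zeros to obtain a map $\mathbf g_j$ with $B=\lfloor\log\lambda_*+2Kw\rfloor$ bits. Let $\mathbf y_j$ be a function of $z_0$ with $\lceil\log n_j\rceil$ bits that separates the $n_j$ selected values. Both maps are defined on all connected upsets of $\mathcal F_j$, and $(\mathbf y_j,\mathbf g_j)$ is injective on $V_j'$. By (6), they satisfy the hypotheses of Lemma 3.

Let $\mathbf o$ be the most frequent value of $\sum_j\mathbf g_j$ modulo two on $\times_jV_j'$. Lemma 3 produces a set $Z\subseteq\{0,1\}^N$ with

$$
|Z|\ge2^{-B}\prod_j|V_j'|\ge\Gamma\,(\Gamma2^w)^{-k\epsilon}\,2^{-2Kw},\qquad N\le(k+1)\log\Gamma+2kKw+k .
$$

Lemma 2 with $\eta=\epsilon$ now gives

$$
\operatorname{xc}(\mathcal N_{<\infty})\ge\operatorname{xc}(\mathcal S(Z))\ge C_1^{-w}\,\Gamma^{1-(2k+1)\epsilon},
$$

where $C_1$ depends only on $k$ and $\epsilon$. Substitute (7), absorb the power of $\log(2\Lambda)$ into $\Lambda^\epsilon$ and the factor $w^{2k}$ into $C^w$, and rescale $\epsilon$. $\square$

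Theorems 1 and 2 together determine the exponent.

**Corollary 1.** *Fix $k$ and let $\Lambda\to\infty$. Then $\operatorname{xc}(\mathcal N_{<\infty})=\Lambda^{1+o(1)}$ whenever $w\log(2w)=o(\log\Lambda)$, and in particular for posets of bounded width. For posets with greatest elements, $w=o(\log\Lambda)$ is enough.*

For example, suppose that every mode carries the umbrella order on $p$ points with its mode in the middle. Then the optimal size is $p^{2k-1+o(1)}$, compared with $p^k$ for chains. If every mode carries the grid $[w]\times[p]$ with $w$ fixed, the optimal size is $p^{w(k-1)+1+o(1)}$.

When rows and columns carry the same poset, both modes can use the same encoding, and no condition on the width is needed.

**Corollary 2.** *If $\mathcal P$ has a greatest element, $p$ elements and $q\to\infty$ connected upsets, then*

$$
q^{1-o(1)}\le\operatorname{xc}\big(\mathcal C(\mathcal P)\otimes\mathcal C(\mathcal P)\big)\le p^2q .
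$$

*Proof.* The upper bound follows by listing the upsets of one mode. The width $w$ satisfies $2^w\le q$ once $q\ge2$. Apply Lemma 4 to all connected upsets, with $z_0$ constant. The resulting map $\mathbf g$ has at most $(1+2K)\log q$ bits and takes at least $q^{1-2\epsilon}$ values. Use Lemma 3 with $\mathbf g_1=\mathbf g_2=\mathbf g$, $N_1=N_2=0$ and $\mathbf o=\mathbf 0$. Lemma 2 with $\eta=\epsilon/(1+2K)$ then gives the lower bound $c_\eta q^{1-4\epsilon}$. $\square$

## 7 Dichotomies for Posets of Any Width

We now let both the width and the order be arbitrary. Say that a cone **contains a $d$-cube** if one of its faces has $\operatorname{cone}(\{1\}\times\{0,1\}^d)$ as a linear image.

**Lemma 6.** *Suppose that $\mathcal C(\mathcal P_j)$ contains a $d_j$-cube for each $j$, and put $n=\sum_jd_j-\max_jd_j$. Then $\mathcal S(\{0,1\}^n)$ is a linear image of a face of $\mathcal N_{<\infty}$. Hence $\operatorname{xc}(\mathcal N_{<\infty})\ge(3/2)^n$.*

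*Proof.* A face of $\mathcal N_{<\infty}$ maps onto the tensor product of the cones over the cubes. Apply Lemma 3 to these cones, with $N_j=0$, $\mathbf o=\mathbf 0$, and $\mathbf g_j$ the cube coordinates padded with zeros to length $\max_jd_j$. The coordinates outside a largest cube can be chosen freely, and they determine the coordinates of that cube. Discarding the latter maps $\mathcal S(Z)$ onto $\mathcal S(\{0,1\}^n)$. Since the preimage of a face is a face, the first claim follows. The second is (2). $\square$

Applying the Sauer–Shelah lemma directly to the upsets would give a cube of dimension about $\log q/\log p$. A polynomial dichotomy requires the denominator to be removed.

**Lemma 7.** *There is an absolute constant $c_0>0$ such that, if $\mathcal P$ has a greatest element and $q$ connected upsets, then $\mathcal C(\mathcal P)$ contains a $d$-cube with $d\ge c_0\log q$.*

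*Proof.* Assume that $q\ge2$. Let $m$ be the greatest element and $w$ the width. If $w>\log q$, take an antichain $A$ of size $w$. It does not contain $m$, since $w\ge2$. The map $\mathbf f\mapsto(f_m,(f_a)_{a\in A})$ sends the connected upsets onto $\{1\}\times\{0,1\}^A$.

If $w\le\log q$, apply Lemma 4 to the chain coordinates, with $z_0$ constant and $\epsilon=1/4$. This gives at most $(1+2K)\log q$ bits that jointly take at least $\sqrt q$ values. Each bit is linear by (6). The size $d\ge1$ of a largest shattered set of bits satisfies

$$
\sqrt q\le\big(e(1+2K)\log q\,/\,d\big)^d ,
$$

which forces $d\ge c_0\log q$. These $d$ bits, together with $f_m$, give the required map. $\square$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that each connected component of each $\mathcal P_j$ either has a greatest element or has a tree as its undirected Hasse diagram. Then*

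$$
\Lambda^c\le\operatorname{xc}(\mathcal N_{<\infty})\le\Lambda^3 .
$$

*In any family of such problems, $\mathcal N_{<\infty}$ has a linear description of size polynomial in the number $D$ of tensor entries if and only if $Q$ is polynomial in $D$.*

*Proof.* The upper bound follows from (3) and (4).

Some maximal element $m$ of $\mathcal P_j$ lies in at least $q_j/p_j$ connected upsets. We claim that these lie in a face isomorphic to the order cone of a poset with a greatest element. Set all coordinates outside the component of $m$ to zero. If this component has a greatest element, the claim is proved. If it is a tree, also impose $f_x=f_y$ for each covering pair $x\lessdot y$ in which $x$ is nearer to $m$. Every connected upset that contains $m$ satisfies these equations. Contracting these edges leaves a tree whose edges all point towards $m$, which proves the claim.

By Lemmas 6 and 7, a face of $\mathcal N_{<\infty}$ maps onto $\mathcal S(\{0,1\}^n)$ with

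$$
n\ge c_0\log(Q/D). \tag{8}
$$

Hence $Q/D$ is at most a fixed power of $\operatorname{xc}(\mathcal N_{<\infty})$. Since $D\le\operatorname{xc}(\mathcal N_{<\infty})$ and $\Lambda\le D^2(Q/D)$, the lower bound follows. The final statement is a consequence of (4). $\square$

The same face limits algorithms that are not linear programs.

**Corollary 3.** *Take an infinite sequence of problems as in Theorem 3 with $\log\Lambda/\log D\to\infty$. Suppose that membership in $\mathcal N_{<\infty}$ of rational tensors of bit length $b$ can be decided by Boolean circuits of size $\Lambda^{o(1)}b^{O(1)}$. Then, for infinitely many $n$, the maximum cut problem on $n$ vertices has circuits of size $2^{o(n)}$.*

*Proof.* By (4) and (8), $n=\Omega(\log\Lambda)$. The face above is the cone over a $0/1$ polytope in $\mathbb R^D$ whose vertices map onto the points $(1,\mathbf z)\otimes(1,\mathbf z)$. The size of the cut defined by $\mathbf z$ is a linear function on this polytope.

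Given a membership oracle and inner and outer balls, a linear function can be maximized approximately in oracle-polynomial time [9, Sec 4.3]. Approximation suffices because the optimum is an integer. The affine hull, the two balls and the linear map have encodings of size $D^{O(1)}$ and can be built into the circuit. The total size is $\Lambda^{o(1)}D^{O(1)}=2^{o(n)}$. $\square$

The conclusion of Corollary 3 is ruled out by the non-uniform, almost-everywhere form of the exponential time hypothesis [10].

For posets with no restrictions at all there is a dichotomy at the quasi-polynomial scale. It is controlled by the largest collider that can be formed by contracting a connected upset.

**Definition 3** (Collider number). The collider number $\kappa(\mathcal P)$ is the largest size of an antichain $A$ for which there is a connected upset $U$, disjoint from $A$, such that each element of $A$ lies below some element of $U$.

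**Theorem 4.** *For arbitrary posets, put $\kappa_*=\sum_j\kappa(\mathcal P_j)-\max_j\kappa(\mathcal P_j)$. Then*

$$
(3/2)^{\kappa_*}\le\operatorname{xc}(\mathcal N_{<\infty})\le D^{\kappa_*+3}.
$$

*In any family of problems, $\operatorname{xc}(\mathcal N_{<\infty})$ is quasi-polynomial in $D$ if and only if $Q$ is.*

*Proof.* Take $A$ and $U$ as in Definition 3, and let $m\in U$. On the face where $\mathbf f$ is constant on $U$, we have $0\le f_a\le f_m$ for all $a\in A$. Adding to $U$ the upset generated by any subset of $A$ realizes every $0/1$ pattern on $A$. So $\mathcal C(\mathcal P)$ contains a $\kappa(\mathcal P)$-cube, and Lemma 6 gives the lower bound.

Conversely, for a connected upset $U$, let $A(U)$ consist of the maximal elements among those that are outside $U$ and below an element of $U$. Then $|A(U)|\le\kappa(\mathcal P)$. Deleting $A(U)$ and everything below it leaves $U$ as a connected component. Thus $U$ is determined by $A(U)$ and one of its own elements, so $q_j\le p_j^{\kappa(\mathcal P_j)+1}$. It follows that $Q\le D^{\kappa_*+1}$. Together with (3) and the lower bound, this proves the remaining claims. $\square$

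## 8 High-Order Tensors over Arbitrary Posets

We finally consider many modes, each with a bounded number of levels. Restricting every mode to an anchored face would now discard an exponential factor, so Lemma 5 cannot give the correct growth rate. The proof has to use all connected upsets, and it must express their connectivity by multilinear forms.

**Theorem 5.** *Fix $p$ and let $k\to\infty$. Uniformly over all posets $\mathcal P_1,\ldots,\mathcal P_k$ with at most $p$ elements,*

$$
2^{-o(k)}\prod_jq_j\le\operatorname{xc}(\mathcal N_{<\infty})\le\prod_jq_j .
$$

*In particular, for every finite poset $\mathcal P$ with $q$ connected upsets,*

$$
\lim_{k\to\infty}\operatorname{xc}\big(\mathcal C(\mathcal P)^{\otimes k}\big)^{1/k}=q .
$$

The first step is to identify a connected upset by adaptive questions whose answers are nonnegative linear functionals.

**Lemma 8.** *Let $|\mathcal P|\le p$ and $m\in\mathcal P$, and let $\mathcal R$ be the set of connected upsets that contain $m$. The members of $\mathcal R$ can be given distinct words $h(U)\in\{0,1\}^p$ with the following properties. Write $\mathcal R_h$ for the members whose word begins with the string $h$. There are functionals $g_h,\omega_h\in\mathcal C(\mathcal P)^*$, for $1\le|h|\le p$, such that:*

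*(a) $g_0=f_m$ and $g_1=0$. If $U\in\mathcal R_h$ and $|h|<p$, then $g_{hb}(U)$ is the indicator of $U\in\mathcal R_{hb}$.*

*(b) For $U\in\mathcal R$, we have $\omega_h(U)=0$ if and only if $U\in\mathcal R_h$.*

*(c) If $|h|=p$, then $\omega_h(U)>0$ for every connected upset $U\notin\mathcal R$.*

*Proof.* We define the letters successively. If $h$ is empty or $|\mathcal R_h|\le1$, give every member of $\mathcal R_h$ the next letter $0$, and put $g_{h0}=f_m$ and $g_{h1}=0$.

Otherwise, let $W$ be the connected component of $m$ in the intersection of the members of $\mathcal R_h$. This is an upset, and some member contains it strictly. Since that member is connected, it has an element $x\notin W$ covered by some $u\in W$. The element $x$ is not in every member, or it would belong to $W$. Let the next letter record whether $x\in U$, and put $g_{h1}=f_x$ and $g_{h0}=f_u-f_x$.

Along any branch, the elements $x$ are distinct and differ from $m$. So $p$ letters separate all members of $\mathcal R$, and (a) holds.

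Choose $\omega_h$ to expose the smallest face that contains $\mathcal R_h$. This face is $\{\mathbf 0\}$ when $\mathcal R_h$ is empty. If $U\in\mathcal R\setminus\mathcal R_h$, let $h'$ be the shortest prefix of $h(U)$ that is not a prefix of $h$. Then $g_{h'}$ vanishes on $\mathcal R_h$ and is positive at $U$, so $U$ is outside the face. This proves (b). If $|h|=p$, the face is $\{\mathbf 0\}$ or a single ray from $\mathcal R$, which proves (c). $\square$

The answers in different modes will be tied together by a product of parity checks, as in the codes of Elias [5]. Successive letters of one word can then be recovered from disjoint sets of other modes. Disjoint recovery sets of this kind are also used in [6].

*Proof of Theorem 5.* The upper bound is the number of generators. For the lower bound put $n=\lfloor k^{1/p}\rfloor$. Fixing an upset in $k-n^p=o(k)$ of the modes passes to a face and changes $\prod_jq_j$ by a factor $2^{o(k)}$. We may therefore assume that $k=n^p$ and index the modes by the grid $[n]^p$.

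A line in direction $d$ is obtained by varying only the $d$th grid coordinate. The block $B_d(i)$ consists of the points that agree with $i$ in the last $p-d$ coordinates.

*Step 1: Cells.* Number the elements of each poset. For $\mathbf m=(m_i)$, let the cell $\mathcal V_{\mathbf m}$ consist of the tuples $(U_i)$ in which $m_i$ is the first element of $U_i$ for every $i$. The cells partition the generators of $\mathcal N_{<\infty}$.

Fix a non-empty cell until Step 5. In an arbitrary tuple, call mode $i$ **rooted** if $m_i\in U_i$. Let $r_i$ be the functional in mode $i$ that evaluates at $m_i$, and apply Lemma 8 to each pair $(\mathcal P_i,m_i)$.

For a line $\ell$ in direction $d$, the syndrome of a tuple is the sum modulo two of the $d$th letters of the words $h(U_i)$, $i\in\ell$. There are $pk/n$ lines. Hence some system of syndromes $(\sigma_\ell)$ is shared by a set $Z_{\mathbf m}\subseteq\mathcal V_{\mathbf m}$ with

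$$
|Z_{\mathbf m}|\ge2^{-pk/n}|\mathcal V_{\mathbf m}|. \tag{9}
$$

Given any tuple, call a block **consistent** if all of its modes are rooted and every line $\ell$ contained in it has syndrome $\sigma_\ell$.

*Step 2: Forms that predict one mode from the others.* For a string $h$ of length $d$, we define a multilinear form $\Phi_{i,h}$ in the modes of $B_d(i)\setminus\{i\}$. Start with $\Phi_{i,\emptyset}=1$. For $1\le d\le p$ put

$$
\Psi_{j,d,b}=\sum_{|h|=d-1}\Phi_{j,h}\cdot g_{hb}(U_j),
$$

which is a form in the modes of $B_{d-1}(j)$. If $|h|=d-1$ and $\ell$ is the line through $i$ in direction $d$, put

$$
\Phi_{i,hb}=\Phi_{i,h}\cdot\sum_{(b_j):\ b+\sum_jb_j\equiv\sigma_\ell}\ \ \prod_{j\in\ell\setminus\{i\}}\Psi_{j,d,b_j}. \tag{10}
$$

The blocks $B_{d-1}(j)$, $j\in\ell$, partition $B_d(i)$, so this form is multilinear. All of these forms are nonnegative on tuples of connected upsets.

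A simultaneous induction on $d$, using Lemma 8(a), gives two facts.

(i) Suppose that $B_{d-1}(j)$ is consistent for every $j\in\ell\setminus\{i\}$. Then $\Psi_{j,d,b}$ indicates that the $d$th letter of $h(U_j)$ is $b$. So the second factor in (10) is one for the letter $b$ that would give $\ell$ the syndrome $\sigma_\ell$, and zero for the other letter.

(ii) If $B_d(i)$ is consistent and $|h|=d$, then $\Phi_{i,h}$ is the indicator of $U_i\in\mathcal R_h$.

*Step 3: A penalty form.* Define

$$
E_{i,d}=\sum_{|h|=d}\Phi_{i,h}\cdot\omega_h(U_i),\qquad
\Pi_{i,d}=\sum_{j\notin B_d(i)}|U_j|\prod_{l\notin B_d(i)\cup\{j\}}r_l ,
$$

with the convention $\Pi_{i,p}=1$. Then $E=\sum_i\sum_{d=1}^pE_{i,d}\Pi_{i,d}$ is a nonnegative multilinear form in all modes. By (ii) and Lemma 8(b), it vanishes when the whole grid is consistent.

We claim that the converse holds for tuples with at most one unrooted mode. For such a tuple every $\Pi_{i,d}$ is positive, so $E=0$ implies that every $E_{i,d}$ vanishes.

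First, every block whose modes are all rooted is consistent. This is trivial for $d=0$. For a block of dimension $d\ge1$, assume it for the smaller blocks and take any point $i$ of the block. By (i) and (ii), exactly one string $h$ of length $d$ has $\Phi_{i,h}\ne0$. Its last letter is the one required by the syndrome of the line through $i$ in direction $d$. Since $E_{i,d}=0$, Lemma 8(b) shows that $U_i$ has this letter. Thus all lines of the block in direction $d$ have the correct syndrome, which completes the induction.

Now suppose that mode $i$ is unrooted. Every block that avoids $i$ is consistent. Applying (i) for $d=1,\ldots,p$ gives a string $h$ of length $p$ with $\Phi_{i,h}=1$. Lemma 8(c) then gives $E_{i,p}>0$, a contradiction. So all modes are rooted, and the claim is proved.

*Step 4: Valid inequalities.* Let $\mathbf a=(\mathbf a_i)$ and $t$ be nonnegative, and put $\alpha_i(U)=\mathbf a_i^\intercal U$. Consider the multilinear form

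$$
\begin{aligned}
S={}&t^2\prod_lr_l-2t\sum_i\alpha_i(U_i)\prod_{l\ne i}r_l+\sum_{i\ne j}\alpha_i(U_i)\alpha_j(U_j)\prod_{l\ne i,j}r_l\\
&+\sum_ir_i\sum_{W}\alpha_i(W)^2\,\Phi_{i,h(W)},
\end{aligned}
$$

where the third sum is over ordered pairs and $W$ ranges over the connected upsets of $\mathcal P_i$ that contain $m_i$.

If the grid is consistent, then $S=(\sum_i\alpha_i(U_i)-t)^2$ by (ii). If at least two modes are unrooted, the only negative term vanishes and $S\ge0$. On every other tuple, $E>0$ by Step 3. As there are finitely many tuples, the form

$$
H_{\mathbf m,\mathbf a,t}=S+ME
$$

belongs to $\mathcal N_{<\infty}^*$ for large $M$.

Regard $Z_{\mathbf m}$ as a set of $0/1$ vectors of length at most $pk$ by concatenating indicators. On this set $H_{\mathbf m,\mathbf a,t}$ equals $(\mathbf a^\intercal\mathbf z-t)^2$.

We also record where this form vanishes. Since $g_0=f_m$ and $g_1=0$, a form $\Phi_{i,b}$ with a single letter $b$ is either zero or the product of the $r_j$ over the other points on the line through $i$ in direction one. Expand any $\Phi_{i,h}$ into products of functionals. By induction on (10), each product has the factor $r_j$ at every point $j\neq i$ of that line, and at all but at most one point of every other line of its block in direction one. Consequently each product in $H_{\mathbf m,\mathbf a,t}$ has the factor $r_j$ in all but at most $\rho=k/n+2$ modes. It follows that

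$$
H_{\mathbf m,\mathbf a,t}=0\quad\text{on every tuple with more than }\rho\text{ unrooted modes.} \tag{11}
$$

*Step 5: Summing over cells.* Form the matrix whose rows are all of the $H_{\mathbf m,\mathbf a,t}$ and whose columns are the tuples in $\bigcup_{\mathbf m}Z_{\mathbf m}$. By Lemma 1, its positive entries are covered by $\operatorname{xc}(\mathcal N_{<\infty})$ positive rectangles. By Lemma 2, at least $c_\eta2^{-\eta pk}|Z_{\mathbf m}|$ of them meet the diagonal submatrix belonging to $\mathbf m$.

Suppose that one rectangle meets the diagonal submatrices of both $\mathbf m$ and $\mathbf m'$. Then some row of $\mathbf m$ is positive at a tuple $(U_i')\in\mathcal V_{\mathbf m'}$. Whenever $m_i$ is numbered before $m_i'$, we have $m_i\notin U_i'$. By (11), this happens for at most $\rho$ modes. The same holds with $\mathbf m$ and $\mathbf m'$ exchanged, so they differ in at most $2\rho$ places.

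A rectangle therefore meets at most $(kp+1)^{2\rho}$ diagonal submatrices. Summing (9) over the cells gives

$$
\operatorname{xc}(\mathcal N_{<\infty})\ge c_\eta\,2^{-\eta pk}\,2^{-pk/n}\,(kp+1)^{-2\rho}\prod_jq_j .
$$

Since $n=k^{1/p}$, both $pk/n$ and $\rho\log(kp+1)$ are $o(k)$. As $\eta>0$ is arbitrary, the theorem follows. $\square$

For the three-element collider of [13], a tensor of order $k$ has $3^k$ entries, and the smallest linear description of $\mathcal N_{<\infty}$ has $4^{k-o(k)}$ inequalities. More generally, a poset with $p$ elements and a collider has more than $p$ connected upsets [13, Thm 2]. So a single collider in $\mathcal P$ makes every linear description of $\mathcal C(\mathcal P)^{\otimes k}$ exponentially larger than the tensor itself.

## 9 Conclusion and Future Directions

The cost of recognizing tensors with an ND factorization has been expressed in terms of connected upsets. The exponent is exact for bounded width at any fixed order, and for every fixed poset at high order. For posets with greatest elements and for trees, the cost is determined up to a polynomial in all regimes.

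Several questions remain. For matrices over posets of unbounded width with many maximal elements, Theorem 4 gives only a quasi-polynomial dichotomy. We do not know whether Theorem 3 extends to all such posets, and the construction in Section 8 does not help because it needs many modes. We also do not know whether the factor $C^{-w}$ in Theorem 2 reflects a real saving when the posets are different and wide.

Semidefinite descriptions are a further direction. The face in Lemma 6 transfers lower bounds for the correlation polytope, such as those of [12], to $\mathcal N_{<\infty}$. It does not identify the optimal semidefinite exponent, even for two umbrellas.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif. Extension complexity of the correlation polytope. arXiv:1806.00541, 2018.

[2] G. Aubrun, L. Lami, C. Palazuelos and M. Plávala. Entangleability of cones. *Geom. Funct. Anal.* 31, 2021.

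[3] D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. *Math. Program.* 153, 2015.

[4] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.

[5] P. Elias. Error-free coding. *Trans. IRE Prof. Group Inform. Theory* 4, 1954.

[6] A. Fazeli, A. Vardy and E. Yaakobi. Codes for distributed PIR with low storage overhead. *Proc. IEEE ISIT*, 2015.

[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.

[8] P. García-Segador and P. Miranda. Order cones: a tool for deriving $k$-dimensional faces of cones of subfamilies of monotone games. *Ann. Oper. Res.* 295, 2020.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[10] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

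[11] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53, 2015.

[12] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*, 2015.

[13] A. McCormack. The nondecreasing rank. arXiv:2509.00265, 2025.

[14] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.

[15] D. Slepian and J. K. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inform. Theory* 19, 1973.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
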